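# ON THE GENERALISED COMPLEMENTARITY PROBLEM: WHICH FINITE COMPLEXES CAN REPLACE CONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for the generalised complementarity problem require a point-to-set mapping to have convex, contractible or acyclic values. We characterise all classes of finite simplicial complexes that can be used instead. To each class we attach an element $e$ of an abelian group built from stable cohomotopy. The coercive problem with continuously moving convex cones is solvable in every finite dimension, for all upper continuous and uniformly compact mappings with values homeomorphic to members of the class, if and only if $e\neq0$. The same criterion governs generalised quasi-variational inequalities and Kakutani's fixed point theorem. For complexes of dimension at most three it reduces to rational acyclicity. In dimension four it does not: fake projective planes may serve as values, while the complex projective plane may not.

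## 1. Introduction

Given a mapping $f$ from $\mathbf R^n$ to $\mathbf R^n$, the nonlinear complementarity problem asks for a nonnegative vector $x$ at which $f(x)$ is nonnegative and orthogonal to $x$. In nonsmooth optimisation and in equilibrium models, $f$ has to be replaced by a point-to-set mapping and the orthant by a cone that may move with $x$. Such extensions were studied by Saigal [26], Chan and Pang [5], and Parida and Sen [24]. Yao [28] brought them into a single form:

Find $x\in m(x)+L(x)$ and $y\in F(x)$ such that

$$\theta(x,y)\in L(x)^*\quad\text{and}\quad\langle\theta(x,y),x-m(x)\rangle=0.\tag{1}$$

Here $m$ and $\theta$ are single-valued, $F$ is point-to-set, and $L(x)$ is a cone with dual cone $L(x)^*$. With $X(x)=m(x)+L(x)$, problem (1) has the same solutions [28, Theorem 3.2] as the generalised quasi-variational inequality:

Find $x\in X(x)$ and $y\in F(x)$ such that

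$$\langle\theta(x,y),u-x\rangle\ge0,\qquad\forall u\in X(x).\tag{2}$$

The existence theorems of [28] assume that $F$ has convex values, and they rest on Kakutani's theorem [14]. That paper ends by observing that contractible values would suffice. Since $\theta$ is an arbitrary continuous mapping, the natural hypotheses on $F(x)$ are topological. This raises the question of *exactly which topological types may be allowed as values*.

The standard sufficient condition is acyclicity, due to Eilenberg and Montgomery [9]. It underlies the use of contractible values in [5, 6, 26]. The published results known to us that go beyond acyclicity impose some other restriction. They confine the exceptional values to a set of small dimension, constrain the position of the values in the ambient space, or strengthen the continuity of $F$; see [1, 11]. For example, O'Neill [23] treats continuous mappings whose values have one or $q$ acyclic components. Miklaszewski [21] treats Borsuk continuous mappings of a three-dimensional ball whose values are points or knots.

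In this paper we answer the question for an arbitrary class $\mathcal C$ of finite complexes. No closure property is assumed, and $\mathcal C$ may consist of a single space. Call $\mathcal C$ a *Kakutani class* if Kakutani's theorem holds in all Euclidean spaces when "convex values" is replaced by "values homeomorphic to members of $\mathcal C$". Form the homotopy colimit of the stable cohomotopy spectra of the members of $\mathcal C$ over all maps between them. Let $e(\mathcal C)$ be the class of the constant $1$ in this colimit. Our main result, Theorem 3.4, states that

$$\mathcal C\text{ is a Kakutani class}\iff e(\mathcal C)\neq0.$$

The same condition is necessary and sufficient for the existence theorems for (1) and (2), under the usual continuity assumptions together with coercivity or compactness.

It follows that the Kakutani property depends only on homotopy types, and that every failure is witnessed by a semialgebraic mapping with finitely many types of values. For complexes of dimension at most three, the condition of Eilenberg and Montgomery is necessary. In dimension four it is not. The fake projective planes, which are acyclic over no field, form a Kakutani class. The complex projective plane has the same rational cohomology ring but does not.

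Several tools are borrowed. Lemma 3.1 adapts the approximation over skeleta of [12, 19], with mapping cylinders in place of single-valued mappings. Cohomotopy obstructions to coincidences are classical; see [17]. The map (6) below is a scanning map in the manner of [20]. The use of Steenrod squares to control Lefschetz numbers is familiar from single-valued fixed point theory [10].

Section 2 contains the definitions and two lemmas. In Section 3 we prove the characterisation, evaluate it in the cases just mentioned, and apply it to quasi-variational inequalities of obstacle type.

## 2. Preliminaries

We use the terminology of [13, 28]. A point-to-set mapping is *upper continuous* if its graph is closed, and *uniformly compact* if it is bounded near each point. It is *continuous* if it is upper continuous and lower semicontinuous. We call it *regular* if it has nonempty values and is upper continuous and uniformly compact. A regular mapping is upper semicontinuous with compact values. The metric projection onto a closed convex set $A$ is denoted by $P_A$. Cubes are centred at the origin unless otherwise stated.

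A *complex* is the underlying space of a nonempty finite simplicial complex, and $\mathcal C$ is always a nonempty class of complexes. A compact set $Z$ is *dominated* by $Y$ if there are maps $Z\to Y\to Z$ whose composite is homotopic to the identity. A contractible compact set is dominated by every complex.

We say that $F$ is *$\mathcal C$-valued* if each value is homeomorphic to a member of $\mathcal C$, and *$\mathcal C$-dominated* if each value is dominated by a member of $\mathcal C$. Thus $\mathcal C$ is a Kakutani class if every regular $\mathcal C$-valued mapping of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

Diagrams of spaces and spectra are taken up to coherent homotopy [18], and lim and colim denote homotopy limits and colimits [2]. Let $\mathbb S$ be the sphere spectrum. For a complex $Y$ put $\mathbb S[Y]=\Sigma^\infty Y_+$. Its dual $\mathbb S^Y$ has the stable cohomotopy groups of $Y$ as its homotopy groups. Let $\widetilde Y$ be the fibre of $\mathbb S[Y]\to\mathbb S$. Its dual $\widetilde Y^\vee$ is the cofibre of the unit $\mathbb S\to\mathbb S^Y$.

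We regard $\mathcal C$ as a full subcategory of the $\infty$-category of spaces, with the usual mapping spaces $\mathrm{Map}(Y,Y')$. Let $\mathcal C_*$ be obtained by adding the one-point space. Define

$$R(\mathcal C)=\operatorname*{colim}_{Y\in\mathcal C_*^{\rm op}}\mathbb S^Y,\qquad e(\mathcal C)=\big[\,\mathbb S=\mathbb S^{\rm pt}\to R(\mathcal C)\,\big]\in\pi_0R(\mathcal C).\tag{3}$$

Explicitly, $R(\mathcal C)$ is the bar construction whose $k$-th term is

$$\bigvee_{Y_0,\dots,Y_k}\mathrm{Map}(Y_0,Y_1)_+\wedge\dots\wedge\mathrm{Map}(Y_{k-1},Y_k)_+\wedge\mathbb S^{Y_k}.$$

The point is a terminal object of $\mathcal C_*$. Hence the composite $\mathbb S\to\mathbb S^Y\to R(\mathcal C)$ is $e(\mathcal C)$, coherently in $Y$, and the colimit of a constant diagram is its value. In particular there is a cofibre sequence

$$\mathbb S\xrightarrow{\ e(\mathcal C)\ }R(\mathcal C)\longrightarrow\operatorname*{colim}_{Y\in\mathcal C_*^{\rm op}}\widetilde Y^\vee.\tag{4}$$

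REMARK. The colimit in (3) may equally be taken over $\mathcal C^{\rm op}$. For $Z\in\mathcal C_*$, consider the natural map to $\mathbb S^Z$ from the colimit of $\mathbb S^Y$ over all maps $Z\to Y$ with $Y\in\mathcal C$. It is an equivalence for $Z\in\mathcal C$. It is therefore an equivalence for the point, which is a retract of every complex. So the diagram in (3) is the left Kan extension of its restriction to $\mathcal C^{\rm op}$, and the two colimits agree.

Both halves of the main theorem use the following construction. Let $J$ be a finite partially ordered set. Its order complex $|J|\subset\mathbf R^J$ is the union of the simplices spanned by the unit vectors $\delta_j$ along the chains of $J$. The subcomplex $|J_{\le j}|$ is the cone over $|J_{<j}|$ with vertex $\delta_j$.

Choose complexes $Y_j\in\mathcal C$, embedded piecewise linearly in some $\mathbf R^k$. Place $Y_j$ in $\mathbf R^J\times(\mathbf R^k)^J$ by using the first coordinate $\delta_j$ and the $j$-th copy of $\mathbf R^k$. Working upwards in $J$, put $E_{<j}=\bigcup_{i<j}E_i$ and choose a continuous map $g_j:E_{<j}\to Y_j$. Let $E_j$ be the union of $Y_j$ and the segments from $w$ to $g_j(w)$, for $w\in E_{<j}$. We call $E=\bigcup_jE_j$, with the coordinate projection $\pi:E\to|J|$, a *$\mathcal C$-cylinder over $J$*.

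LEMMA 2.1. *The following statements hold.*

(i) *Every fibre of $\pi$ is homeomorphic to some $Y_j$. Moreover $E_j=\pi^{-1}|J_{\le j}|$ deformation retracts onto $Y_j$.*

(ii) *If $I\subset J$ is closed downwards, then $\pi^{-1}|I|\simeq\operatorname{colim}_{j\in I}E_j$.*

(iii) *Every diagram $J\to\mathcal C$ is equivalent to the diagram $j\mapsto E_j$ of a semialgebraic $\mathcal C$-cylinder.*

PROOF. The coordinates indexed by $j$ vanish on $E_{<j}$, so $E_j$ is the mapping cylinder of $g_j$. The fibre over $\delta_j$ is $Y_j$. For $b\in|J_{<j}|$ and $0\le t<1$, the fibre over $(1-t)b+t\delta_j$ is homeomorphic to the fibre over $b$. This gives (i) by induction.

The space $E_{<j}$ is the ordinary colimit of the $E_i$ with $i<j$, and its inclusion in $E_j$ is a closed cofibration. Ordinary colimits over downward closed subsets are therefore homotopy colimits, which is (ii).

For (iii) we again work upwards. Extending a diagram from $J_{<j}$ to $J_{\le j}$, with value $Y_j$ at $j$, amounts to giving a map from its homotopy colimit to $Y_j$. By (ii), the given diagram thus prescribes a homotopy class of maps $E_{<j}\to Y_j$. Triangulation of the semialgebraic set $E_{<j}$ and simplicial approximation provide a semialgebraic $g_j$ in this class. ∎

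Let $D\subset\mathbf R^n$ be a cube, let $\Gamma$ be compact, and let $\pi:\Gamma\to D$ be a continuous surjection. Put $\Gamma'=\pi^{-1}(\partial D)$. We write $\omega(\pi)$ for the stable homotopy class of the induced map $\Gamma/\Gamma'\to D/\partial D=S^n$.

LEMMA 2.2. (i) *If $\omega(\pi)\ne0$, then every continuous map $s:\Gamma\to\operatorname{int}D$ agrees with $\pi$ at some point.*

(ii) *Suppose that $\Gamma$ and $\pi$ are semialgebraic and $\omega(\pi)=0$. Then there is a cube $D_1$ such that some continuous map $\Gamma\times D_1\to D\times D_1$ agrees nowhere with $\pi\times\mathrm{id}$.*

PROOF. (i) The maps $\pi-ts$, $0\le t\le1$, form a homotopy of pairs $(\Gamma,\Gamma')\to(\mathbf R^n,\mathbf R^n\setminus\{0\})$. If $\pi-s$ has no zero, the last of these maps takes all of $\Gamma$ into $\mathbf R^n\setminus\{0\}$, and so $\omega(\pi)=0$.

(ii) Multiplication by a $k$-dimensional cube suspends $\omega(\pi)$ and raises both $n$ and $\dim\Gamma$ by $k$. We may therefore assume that $\dim\Gamma\le2n-4$. In the stable cohomotopy sequence of the triangulable pair $(\Gamma,\Gamma')$, the coboundary of $\pi:\Gamma'\to\partial D$ is $\pm\omega(\pi)=0$. Hence this map extends stably over $\Gamma$. By the Freudenthal suspension theorem and the homotopy extension property, it extends to a map $\vartheta:\Gamma\to\partial D$.

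Put $s=-\vartheta$. If $s(w)=\pi(w)$, then $w\in\Gamma'$, and so $\pi(w)=-\pi(w)$. This is impossible on $\partial D$. ∎

REMARK. Whenever problem (1) is considered, we assume the following.

1. $K\subset\mathbf R^n$ is a closed convex cone, and $F$ is a regular mapping from $K$ into $\mathbf R^l$.
2. Each $L(x)$ is a nonempty closed convex cone, and $X(x)=m(x)+L(x)$ defines a continuous mapping from $K$ into itself.
3. $\theta:K\times\mathbf R^l\to\mathbf R^n$ is continuous.

We call the problem *coercive* if there are $x_0\in\bigcap_{x\in K}X(x)$ and $r>0$ such that

$$\langle\theta(x,y),x_0-x\rangle\le0\quad\text{whenever }x\in X(x),\ \|x-x_0\|=r,\ y\in F(x).\tag{5}$$

This is implied by the inequality used in the proof of [28, Theorem 3.6].

## 3. The main results

We first show that cylinders approximate arbitrary $\mathcal C$-dominated mappings. For a mapping $F$ on a cube $D$, put

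$$U(x,r)=\{y:\operatorname{dist}(y,F(x'))<r\text{ for some }x'\in D\text{ with }\|x'-x\|<r\}.$$

If $J$ is the set of simplices of a triangulation of $D$, ordered by inclusion, then barycentric subdivision identifies $|J|$ with $D$ and $|J_{\le\sigma}|$ with $\sigma$.

LEMMA 3.1. *Let $F$ be a regular $\mathcal C$-dominated mapping from a cube $D\subset\mathbf R^n$ into $\mathbf R^l$, and let $\varepsilon>0$. There are a triangulation of $D$, a $\mathcal C$-cylinder $\pi:E\to D$ over its set of simplices, and a continuous map $a:E\to\mathbf R^l$ such that $a(w)\in U(\pi(w),2\varepsilon)$ for all $w\in E$.*

PROOF. Say that an inclusion *factors* if it is homotopic to a map passing through a member of $\mathcal C$. We claim that for every $r>0$ there is $r'\in(0,r)$ such that $U(x,r')\subset U(x,r)$ factors for all $x\in D$.

Fix $z\in D$, and let $W_t$ be the open $t$-neighbourhood of $F(z)$. Choose $Y\in\mathcal C$ and maps $\alpha:F(z)\to Y$ and $\beta:Y\to F(z)$ with $\beta\alpha\simeq\mathrm{id}$. Since $Y$ is an absolute neighbourhood retract, $\alpha$ extends to a neighbourhood of $F(z)$. By Tietze's theorem, the given homotopy extends to a homotopy in $\mathbf R^l$ between $\beta\alpha$ and the inclusion of this neighbourhood. Near $F(z)$ it stays in $W_r$. Hence $W_{2\eta}\subset W_r$ factors for some $\eta\in(0,r/2)$.

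Choose $\rho_z\in(0,\eta)$ such that $F(x')\subset W_\eta$ when $\|x'-z\|<2\rho_z$. If $\|x-z\|<\rho_z$, then

$$U(x,\rho_z)\subset W_{2\eta}\subset W_r\subset U(x,r).$$

Finitely many of the balls with centre $z$ and radius $\rho_z$ cover $D$. The least of their radii serves as $r'$, and the claim follows.

Put $\varepsilon_n=\varepsilon$. For $k=n,\dots,1$, choose $\varepsilon_{k-1}>0$ so that $2\varepsilon_{k-1}$ is the number $r'$ belonging to $r=\varepsilon_k$. Triangulate $D$ with mesh less than $\varepsilon_0$, and let $x_\sigma$ be the barycentre of $\sigma$. We construct $E_\sigma$ and $a$ by induction on $k=\dim\sigma$, so that $a(E_\sigma)\subset U(x_\sigma,\varepsilon_k)$.

For a vertex $\sigma$, take any $Y_\sigma\in\mathcal C$ and map it to a point of $F(x_\sigma)$. For $k\ge1$, the induction hypothesis gives $a(E_{<\sigma})\subset U(x_\sigma,2\varepsilon_{k-1})$. Within $U(x_\sigma,\varepsilon_k)$, the restriction of $a$ to $E_{<\sigma}$ is therefore homotopic to a composite $\beta g_\sigma$, where $g_\sigma:E_{<\sigma}\to Y_\sigma$ and $Y_\sigma\in\mathcal C$. This homotopy and $\beta$ define $a$ on the mapping cylinder $E_\sigma$ of $g_\sigma$.

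Finally, for $w\in E_\sigma$ we have $a(w)\in U(x_\sigma,\varepsilon)\subset U(\pi(w),2\varepsilon)$. ∎

The next two theorems are the two halves of the characterisation.

THEOREM 3.2. *Suppose that $e(\mathcal C)\ne0$. Let $K\subset\mathbf R^n$ be nonempty, compact and convex, and let $F$ be a regular $\mathcal C$-dominated mapping from $K$ into $\mathbf R^l$. For every continuous map $s$ from the graph of $F$ into $K$, there are $x\in K$ and $y\in F(x)$ with $x=s(x,y)$.*

PROOF. Choose a cube $D$ with $K\subset\operatorname{int}D$, and write $R=R(\mathcal C)$. We first show that $\omega(\pi)\ne0$ for every $\mathcal C$-cylinder $\pi:E\to D$ over the simplices of a triangulation.

By Lemma 2.1 (i), $\sigma\mapsto E_\sigma$ is, up to equivalence, a diagram in $\mathcal C$. The definition (3) therefore provides maps

$$\mathbb S\longrightarrow\mathbb S^{E_\sigma}\longrightarrow R,$$

natural in $\sigma$, whose composite is the constant transformation $e(\mathcal C)$. Take limits over all simplices, and also over the simplices of $\partial D$. By Lemma 2.1 (ii), with $E'=\pi^{-1}(\partial D)$, we obtain a commutative diagram of function spectra

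$$\begin{array}{ccccc}\mathbb S^D&\xrightarrow{\pi^*}&\mathbb S^E&\longrightarrow&R^D\\ \downarrow&&\downarrow&&\downarrow\\ \mathbb S^{\partial D}&\xrightarrow{\pi^*}&\mathbb S^{E'}&\longrightarrow&R^{\partial D}.\end{array}$$

Pass to the fibres of the vertical maps and apply $\pi_{-n}$. This gives homomorphisms from $\mathbf Z$ to the $n$-th stable cohomotopy group of $(E,E')$, and from there to $\pi_0R$. The first sends $1$ to $\omega(\pi)$, and the composite sends $1$ to $e(\mathcal C)$. Hence $\omega(\pi)\neq0$.

Now extend $s$ to a continuous map $\mathbf R^n\times\mathbf R^l\to K$, and apply Lemma 3.1 to $F\circ P_K$ on $D$. By Lemma 2.2 (i), there is $w\in E$ with $\pi(w)=s(\pi(w),a(w))$. As $\varepsilon\to0$, the points $(\pi(w),a(w))$ accumulate at a point $(x,y)$ of the compact graph of $F\circ P_K$. Then $x=s(x,y)\in K$, and so $y\in F(x)$. ∎

THEOREM 3.3. *Suppose that $e(\mathcal C)=0$. Then there are a finite subclass $\mathcal C_0\subset\mathcal C$, a cube $D$, a regular semialgebraic $\mathcal C_0$-valued mapping $F$ from $D$ into some $\mathbf R^l$, and a continuous map $s:D\times\mathbf R^l\to D$ such that $x\ne s(x,y)$ whenever $y\in F(x)$.*

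PROOF. *Step 1: reduction to a finite diagram.* Every small $\infty$-category receives a cofinal functor from a partially ordered set. A colimit over such a set is the filtered colimit of the colimits over its finite subsets. For both facts see [18, Section 4.2.3]. We apply them to $\mathcal C^{\rm op}$, using the remark after (4).

Since $\pi_0$ commutes with filtered colimits, $e(\mathcal C)$ vanishes at a finite stage. By Lemma 2.1 (iii), there are thus a finite partially ordered set $J$, an element $j_0\in J$ and a semialgebraic $\mathcal C$-cylinder $\pi:E\to|J|$ such that

$$\mathbb S\longrightarrow\mathbb S^{E_{j_0}}\longrightarrow\operatorname*{colim}_{j\in J^{\rm op}}\mathbb S^{E_j}$$

is null. Each $E_j$ is a finite complex, so the dual map is

$$\kappa:\lim_{j\in J}\mathbb S[E_j]\longrightarrow\mathbb S[E_{j_0}]\longrightarrow\mathbb S,$$

and $\kappa$ is null.

*Step 2: a mapping on a cube.* Let $n$ be the number of elements of $J$. Identify $\mathbf R^J$ with $\mathbf R^n$ and give it the maximum norm. Put $D=[-2,2]^n$, $\varepsilon=1/(3n)$ and

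$$\lambda(x)=\big(\varepsilon-\operatorname{dist}(x,|J|)\big)^+.$$

On the closed $\varepsilon$-neighbourhood of $|J|$, define $\varphi$ by

$$\varphi(x)_i=\frac{(x_i-\varepsilon)^+}{\sum_j(x_j-\varepsilon)^+}.$$

Suppose that $b\in|J|$ and $\|x-b\|\le\varepsilon$. Some coordinate of $b$ is at least $1/n$, so the denominator is positive. Also $b_i=0$ implies $\varphi(x)_i=0$. Thus *$\varphi(x)$ lies in every subcomplex of $|J|$ that contains $b$*.

Define

$$G(x)=\lambda(x)\,\pi^{-1}(\varphi(x))\quad\text{if }\lambda(x)>0,\qquad G(x)=\{0\}\quad\text{if }\lambda(x)=0.$$

The graph $\Gamma$ of $G$ over $D$ is compact and semialgebraic. Let $p:\Gamma\to D$ be the projection, and put $\Gamma'=p^{-1}(\partial D)$.

*Step 3: the class $\omega(p)$ vanishes.* Write $S^n=[-1,1]^n/\partial[-1,1]^n$. For $j\in J$ define

$$(\Gamma/\Gamma')\wedge|J_{\le j}|_+\longrightarrow S^n\wedge(E_j)_+,\qquad((x,y),b)\longmapsto\Big(\frac{x-b}{\varepsilon},\frac y{\lambda(x)}\Big)\tag{6}$$

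when $\|x-b\|<\varepsilon$, and send all other points to the base point.

If $\|x-b\|<\varepsilon$, then $\lambda(x)>0$ and $\varphi(x)\in|J_{\le j}|$ by Step 2. Hence $y/\lambda(x)\in E_j$, and (6) is well defined. It is continuous because $E_j$ is compact and the first coordinate tends to the base point as $\|x-b\|\to\varepsilon$.

The maps (6) commute strictly with the inclusions for $i\le j$, and every $|J_{\le j}|$ is contractible. They therefore define a stable map

$$\Sigma^\infty(\Gamma/\Gamma')\longrightarrow\Sigma^n\lim_{j\in J}\mathbb S[E_j].$$

Its composite with $\Sigma^n\kappa$ is represented by $(x,y)\mapsto(x-\delta_{j_0})/\varepsilon$. This is the map induced by $p$, followed by a collapse $D/\partial D\to S^n$ of degree one. Since $\kappa$ is null, $\omega(p)=0$.

*Step 4: conclusion.* Multiply $D$ by a further cube with the same side length, and let $G$ and $\lambda$ be independent of the new variables. By Lemma 2.2 (ii), there is then a continuous map $s_0$ from the graph of $G$ into $D$ such that $s_0(x,y)\ne x$ everywhere.

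It remains to remove the one-point values. Let $\mathcal C_0$ consist of the complexes $Y_j$ of the cylinder. Fix $Y\in\mathcal C_0$ and $z_0\in Y$, and put

$$F(x)=G(x)\times\{z_0\}\quad\text{if }\lambda(x)>0,\qquad F(x)=\{0\}\times Y\quad\text{if }\lambda(x)=0.$$

The set where $\lambda=0$ is closed, so $F$ is regular. It is also semialgebraic and $\mathcal C_0$-valued. Define $s(x,(y,z))=s_0(x,y)$ on its graph, and extend $s$ by Tietze's theorem. ∎

We can now state the characterisation.

THEOREM 3.4. *For a nonempty class $\mathcal C$ of finite complexes, the following statements are equivalent. In* (ii)–(v) *the dimensions of the Euclidean spaces are arbitrary.*

(i) *$e(\mathcal C)\ne0$.*

(ii) *$\mathcal C$ is a Kakutani class.*

(iii) *Problem (2) has a solution whenever $K$ is nonempty, compact and convex, $X$ is a continuous mapping from $K$ into itself with nonempty convex values, $F$ is regular and $\mathcal C$-dominated, and $\theta$ is continuous.*

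(iv) *Every coercive problem (1) with $\mathcal C$-dominated $F$ has a solution.*

(v) *Problem (1) has a solution whenever $K=L(x)=\mathbf R^n_+$, $m=0$, $F$ is semialgebraic and $\mathcal C$-valued, and $\theta(x,y)-x$ is bounded.*

PROOF. (i) implies (ii). Apply Theorem 3.2 with $s(x,y)=y$.

(i) implies (iii). Put $z(x,y)=P_{X(x)}(x-\theta(x,y))$. This map is continuous. Indeed, along a convergent sequence of arguments, lower semicontinuity of $X$ bounds the upper limit of the distances by the distance at the limit. Closedness of the graph then identifies every cluster point of the projections with the projection at the limit. The equation $x=z(x,y)$ is equivalent to (2), so Theorem 3.2 applies.

(i) implies (iv). Let $z$ be as above, and let $s(x,y)$ be the projection of $z(x,y)$ onto the closed ball $B$ with centre $x_0$ and radius $r$. Since $s(x,y)$ lies on the segment from $x_0$ to $z(x,y)$, it belongs to $X(x)\cap B$. Theorem 3.2 on $K\cap B$ gives $y\in F(x)$ with $x=s(x,y)\in X(x)$.

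Suppose that $x\ne z=z(x,y)$. Then $\|x-x_0\|=r$ and $x-z=c(x_0-x)$ for some $c>0$. Testing the projection inequality with $x\in X(x)$ yields

$$0<\|x-z\|^2\le\langle\theta(x,y),x-z\rangle=c\,\langle\theta(x,y),x_0-x\rangle,$$

contrary to (5). Thus $x=z$ solves (2), and hence (1).

(iv) implies (v). Condition (5) holds with $x_0=0$ and $r$ large.

Finally, suppose that (i) fails, and take $D$, $F$ and $s$ from Theorem 3.3. We show that (ii), (iii) and (v) fail.

Let $B\subset\mathbf R^l$ be a closed ball containing all values of $F$. The mapping

$$(x,z)\longmapsto\{(s(x,y),y):y\in F(x)\}$$

of $D\times B$ into itself is regular and $\mathcal C$-valued, and it has no fixed point. So (ii) fails.

With $K=X(x)=D$ and $\theta(x,y)=x-s(x,y)$, a solution of (2) would satisfy $x=P_D(s(x,y))=s(x,y)$. So (iii) fails.

For (v), translate $D$ into $\mathbf R^n_+$. Use the mapping $F\circ P_D$ and put $\theta(x,y)=x-s(P_Dx,y)$. At a solution, $x$ would be the projection of $s(P_Dx,y)\in D$ onto the orthant. Then $x\in D$ and $x=s(x,y)$, which is impossible. ∎

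When $\mathcal C$ consists of a point, $R(\mathcal C)=\mathbb S$ and $e(\mathcal C)=1$. Statements (iii) and (iv) are then the existence theorems for contractible values.

COROLLARY 3.5. *A class of complexes is a Kakutani class if and only if each of its nonempty finite subclasses is one. A Kakutani class remains one when all complexes dominated by its members are added. In particular, the property depends only on the homotopy types of the members.*

PROOF. The counterexample to (ii) above uses only the finite subclass $\mathcal C_0$. The second assertion follows from Theorems 3.4 and 3.2. ∎

We turn to the evaluation of $e(\mathcal C)$. A *stable self-map* of $Y$ is a map $h:\widetilde Y\to\widetilde Y$. It corresponds to an element of $\pi_0(\widetilde Y\wedge\widetilde Y^\vee)$. By [7], evaluation sends this element to the reduced Lefschetz number

$$\ell(h)=\sum_q(-1)^q\operatorname{tr}\big(h_*\mid\widetilde H_q(Y;\mathbf Q)\big)\in\mathbf Z=\pi_0\mathbb S.$$

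Let $t(\mathcal C)\ge0$ be the greatest common divisor of the numbers $\ell(h)$, taken over all stable self-maps of all members of $\mathcal C$.

LEMMA 3.6. *We have $t(\mathcal C)\,e(\mathcal C)=0$.*

PROOF. Let $Y\in\mathcal C$. Since $Y=\mathrm{Map}(\mathrm{pt},Y)$, the colimit (3) identifies two maps $\mathbb S[Y]\wedge\mathbb S^Y\to R(\mathcal C)$. One is evaluation followed by $e(\mathcal C)$. The other is the projection to $\mathbb S^Y$ followed by the canonical map. The second is null on $\widetilde Y\wedge\mathbb S^Y$, and hence so is the first.

A base point splits $\mathbb S^Y\to\widetilde Y^\vee$. Thus every stable self-map $h$ lifts to $\pi_0(\widetilde Y\wedge\mathbb S^Y)$, and it follows that $\ell(h)e(\mathcal C)=0$. ∎

For example, the identity has $\ell=\chi(Y)-1$. So no complex of Euler characteristic $0$ or $2$ belongs to a Kakutani class.

THEOREM 3.7. *A class of complexes of dimension at most three is a Kakutani class if and only if all its members are rationally acyclic.*

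PROOF. If all members are rationally acyclic, the last term of (4) is rationally trivial. Hence $e(\mathcal C)$ has infinite order. This direction holds in every dimension and recovers the result of [9] for such values.

Conversely, suppose that $Y\in\mathcal C$ and $\widetilde H_q(Y;\mathbf Q)\ne0$. Choose $z\in\widetilde H_q(Y;\mathbf Z)$ and $\gamma\in H^q(Y;\mathbf Z)$ with $\langle\gamma,z\rangle=1$. Since $q\le3$, the class $z$ is represented by a closed oriented manifold, and every such manifold is stably parallelisable. So $z$ comes from a stable map $S^q\to\widetilde Y$.

The class $\gamma$ comes from a stable map $\widetilde Y\to S^q$. This always holds for $q\le1$. For $q\ge2$ it follows from Hopf's theorem, because $\dim Y\le q+1$. The composite $\widetilde Y\to S^q\to\widetilde Y$ has $\ell=\pm1$, and Lemma 3.6 gives $e(\mathcal C)=0$. ∎

Lemma 3.6 has a converse when there are few maps between the members. Call $\mathcal C$ *rigid* if its members are connected, aspherical and noncontractible, their fundamental groups have trivial centre, and every map between members is either null-homotopic or a homotopy equivalence. Let $G_Y$ be the group of homotopy classes of self-equivalences of $Y$.

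THEOREM 3.8. *Let $\mathcal C$ be rigid.*

(i) *If a prime $p$ divides $t(\mathcal C)$ and every $G_Y$ is finite of order prime to $p$, then $\mathcal C$ is a Kakutani class.*

(ii) *If every $G_Y$ is trivial, then $\mathcal C$ is a Kakutani class if and only if $t(\mathcal C)\ne1$.*

PROOF. We may keep one member of each homotopy type. For $Z,Y\in\mathcal C$, the component of a map $g$ in $\mathrm{Map}(Z,Y)$ is aspherical, and its fundamental group is the centraliser of $g_*\pi_1Z$. Thus the constant maps give a weak equivalence from $Y$ to the null component. The remaining components are weakly contractible. They occur only for $Z=Y$, and then form one free orbit of $G_Y$. In particular, $G_Y$ acts coherently on $Y$.

For $Z\in\mathcal C_*$ put

$$\Phi(Z)=\bigvee_{Y\in\mathcal C}\big(\mathbb S[\mathrm{Map}(Z,Y)]\wedge\widetilde Y^\vee\big)_{hG_Y},$$

where the subscript denotes homotopy orbits. Pulling back defines a natural map $\Phi(Z)\to\widetilde Z^\vee$. The target vanishes when $Z$ is a point, so we obtain a natural map

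$$\operatorname{cofibre}\big(\Phi(\mathrm{pt})\to\Phi(Z)\big)\longrightarrow\widetilde Z^\vee.$$

By the description of the mapping spaces, this is an equivalence for every $Z\in\mathcal C_*$.

Now take the colimit over $Z$. The representable functor $\mathrm{Map}(-,Y)$ has contractible colimit, and the constant functor $\mathrm{Map}(\mathrm{pt},Y)$ has colimit $Y$. The cofibre of $\mathbb S[Y]\to\mathbb S$ is $\Sigma\widetilde Y$. Hence (4) yields an exact sequence

$$\bigoplus_{Y\in\mathcal C}\pi_0\big((\widetilde Y\wedge\widetilde Y^\vee)_{hG_Y}\big)\xrightarrow{\ \partial\ }\mathbf Z\xrightarrow{\ e(\mathcal C)\ }\pi_0R(\mathcal C),$$

in which $\partial$ is induced by a map of spectra.

Assume the hypotheses of (i), and suppose that $e(\mathcal C)=0$. Then $1$ lies in the image of $\partial$. After localisation at $p$, the homotopy groups of the homotopy orbits are the coinvariants, because $|G_Y|$ is invertible. So some integer prime to $p$ is a finite sum of composites

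$$\mathbb S\longrightarrow\widetilde Y\wedge\widetilde Y^\vee\longrightarrow\mathbb S.$$

By duality, the two arrows correspond to stable self-maps $h$ and $h'$ of $Y$, and their composite is $\ell(h'h)$. Each such number is divisible by $p$. This contradiction proves (i). Statement (ii) follows from (i) and Lemma 3.6. ∎

A *fake projective plane* is a compact complex surface other than $\mathbf{CP}^2$ with the same Betti numbers as $\mathbf{CP}^2$. The first was constructed by Mumford [22], and they are classified in [4, 25]. We use the following known facts.

(a) A fake projective plane $Y$ is the quotient of the complex $2$-ball by a torsion-free cocompact lattice in $PU(2,1)$. In particular, it is aspherical and its fundamental group has trivial centre. Its canonical class $K_Y$ is ample, and $K_Y^2=9$. See [15, 25].

(b) Its group of holomorphic automorphisms is finite of odd order [4, 25]; see also [15]. It has no antiholomorphic diffeomorphism [16, Section 5].

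(c) Every map from a compact Kähler manifold to a smooth compact ball quotient is homotopic to a harmonic map [8]. A nonconstant harmonic map of this kind is holomorphic, or is antiholomorphic, or has its image in a closed geodesic, or factors through a holomorphic map onto a compact Riemann surface. See [27] and [3, Section 7].

THEOREM 3.9. *The fake projective planes form a Kakutani class. The class consisting of $\mathbf{CP}^2$ alone is not a Kakutani class.*

PROOF. We verify the hypotheses of Theorem 3.8 (i) with $p=2$. Let $Y$ and $Y'$ be fake projective planes, and let $g:Y\to Y'$ be a harmonic map that is not null-homotopic.

The image of $g$ is not contained in a closed geodesic. Indeed, $b_1(Y)=0$, so $\pi_1Y$ has no nontrivial free quotient. Next, since $b_2(Y)=1$, a nonconstant holomorphic map from $Y$ pulls a Kähler class back to a positive multiple of $K_Y$. Such a class has positive square and is positive on every curve. Therefore $Y$ has no holomorphic map onto a Riemann surface, and a nonconstant holomorphic map $Y\to Y'$ is finite and surjective.

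By (c), after replacing $Y'$ by its conjugate if necessary, $g$ is such a map. The ramification formula gives $g^*K_{Y'}=cK_Y$ in real cohomology, with $0<c\le1$. Squaring gives $\deg g=c^2$. Hence $\deg g=1$, and $g$ is an isomorphism. Thus the class is rigid, and by (b) each $G_Y$ is finite of odd order.

Let $h$ be a stable self-map of $Y$. Let it act by $d_2$ on $H^2(Y;\mathbf Z)$ modulo torsion and by $d_4$ on $H^4(Y;\mathbf Z)$. By Poincaré duality, the square of a generator of the first group generates the second. Since $h$ commutes with $Sq^2$, we have $d_2^2\equiv d_4\pmod2$. Hence $\ell(h)=d_2+d_4$ is even, and the first assertion follows.

For the second assertion we construct an example on a cube $D\subset\mathbf R^5$. Let $\mathbf Z/2$ act antipodally on $S^2$ and by conjugation on $\mathbf{CP}^2$. Put

$$Q=(S^2\times\mathbf{CP}^2)/(\mathbf Z/2),\qquad M=(S^2\times\mathbf{CP}^1)/(\mathbf Z/2)\subset Q.$$

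Both are bundles over $\mathbf{RP}^2$. Let $\alpha$ generate $H^1(\mathbf{RP}^2;\mathbf Z/2)$, and embed $\mathbf{RP}^2$ smoothly in $\operatorname{int}D$. The normal bundle has total Stiefel–Whitney class $(1+\alpha)^{-3}=1+\alpha$. Bundles of rank three over $\mathbf{RP}^2$ are determined by this class, so the normal bundle is the sum of the tautological line bundle and a trivial plane bundle. Conjugation on $\mathbf{CP}^1$ is a reflection, so the unit normal bundle is $M$.

Embed $Q$ in some $\mathbf R^l$. For $x\in\mathbf{RP}^2$, let $F(x)$ be the fibre of $Q$ over $x$. At the point of a closed tubular neighbourhood with direction $w\in M$ and normalised radius $\rho\in(0,1]$, let the value of $F$ be $\{(1-\rho)w\}\subset\mathbf R^l$. Outside the tube, let it be $\{0\}$. Then $F$ is regular, and its values are points or copies of $\mathbf{CP}^2$. Its graph is the six-dimensional complex $\Gamma\cong Q\cup_MW$, where $W$ is $D$ with an open tube removed and $\partial W=M\sqcup\partial D$.

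The hyperplane bundle of $\mathbf{CP}^2$ descends to a real plane bundle on $Q$ with $w_1=\alpha$. Let $\xi$ be its Euler class, with integer coefficients twisted by $\alpha$. Its reduction $\beta$ modulo $2$ satisfies $Sq^1\beta=\alpha\beta$. Let $\tau$ generate the second cohomology of $\mathbf{RP}^2$ with the same twisted coefficients, and put

$$u=\tau\xi+\xi^2\in H^4(Q;\mathbf Z).$$

On the double cover $S^2\times\mathbf{CP}^1$ of the orientable manifold $M$, the class $\tau\xi$ has value $\pm2$ and $\xi^2$ has value $0$. Hence $\langle u,[M]\rangle=\pm1$. Modulo $2$ we have $u=\alpha^2\beta+\beta^2$. Since $\alpha^3=0$,

$$Sq^2u=\alpha^2\beta^2+(Sq^1\beta)^2=0.$$

By excision, $H^k(\Gamma,Q)=H^k(D,\mathbf{RP}^2)=0$ for $k\ge4$, with any constant coefficients. So $u$ extends to $\Gamma$, and the extension still satisfies $Sq^2u=0$. Its value on $\partial D$ is $\pm1$, because $\partial D$ is homologous to $M$ up to sign.

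On a six-dimensional complex, $Sq^2u$ is the only obstruction to inducing $u$ by a map to $S^4$. We thus obtain a map $\Gamma\to\partial D$ of degree one on $\partial D$, after a reflection if necessary. The homotopy extension property turns it into a retraction $\vartheta:\Gamma\to\partial D$. The equation $x=-\vartheta(x,y)$ has no solution on $\Gamma$. Hence $e(\{\mathbf{CP}^2\})=0$ by Theorem 3.2, and Theorem 3.4 completes the proof. ∎

By Theorems 3.7 and 3.9, four is the least dimension of a complex that belongs to a Kakutani class without being rationally acyclic.

We finish with the quasi-variational inequality of obstacle type considered in [28], now with a point-to-set operator.

COROLLARY 3.10. *Let $L_0\subset\mathbf R^n$ be a closed convex cone. Let $m:\mathbf R^n\to\mathbf R^n$ and $\theta:\mathbf R^n\times\mathbf R^l\to\mathbf R^n$ be continuous, and let $x_0$ satisfy $x_0-m(x)\in L_0$ for all $x$. Let $F$ be a regular mapping each of whose values is contractible or homotopy equivalent to a fake projective plane. If (5) holds for some $r>0$ with $X(x)=m(x)+L_0$, then there are $x\in m(x)+L_0$ and $y\in F(x)$ such that*

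$$\langle\theta(x,y),u-x\rangle\ge0,\qquad\forall u\in m(x)+L_0.$$

PROOF. Apply Theorem 3.9 and Theorem 3.4 (iv) with $K=\mathbf R^n$. ∎

Theorem 3.4 concerns all dimensions $n$ at once, and classes whose members are finite complexes. It does not determine the least dimension in which a given class fails. Nor does it provide an algorithm for deciding whether $e(\mathcal C)=0$.
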